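# A Short Proof of Resilient Consensus Under Active Secure Neighbor Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short, self-contained proof of the resilient consensus theorem of Gao et al. for multi-agent systems with Byzantine attacks. The setting is an undirected $(F+1)$-robust graph of candidate neighbors, attackers that are $F$-local in this graph, exact detection, and weights bounded away from zero. At least one attack is assumed to occur, so that neighbor selection is triggered. The eigenvector by which the agents select their neighbors is shown to define a weighted maximum norm in which the consensus error contracts at every step after the last reconstruction. One inequality thus replaces the spanning-tree argument and the case analysis of convex hulls. It also identifies the limit and gives a geometric rate.

**Index Terms:** Multi-agent systems, Byzantine attacks, neighbor selection, weighted maximum norm.

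## I. Introduction

Cyber-physical systems depend on communication that an adversary may corrupt, and multi-agent systems (MASs) are especially exposed because one false message can spread through the network [1]. Defenses for consensus follow two main lines. Filtering algorithms discard extreme values and rely on redundant links [2]. Detector-based schemes identify the attackers and rely on the connectivity that remains after their removal [3], [4].

Gao et al. [5] proposed the active secure neighbor selection (ASNS) strategy, which rebuilds the network after each detection. Adapting the rule of Shao et al. [6], it lets each agent listen only to candidates with a smaller entry in an eigenvector of a perturbed Laplacian. Their main result [5, Theorem 1] is that $(F+1)$-robustness of the candidate graph yields resilient consensus under $F$-local attacks.

In both [5] and [6], the eigenvector serves to show that the selected graph is reachable from a leader, and convergence is a separate task. In [5], that task is handled by a three-case study of the agents holding extreme values. In [6], which treats continuous time and fixed weights, the rate is obtained by bringing the selected Laplacian to triangular form.

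The observation of this note is that the eigenvector already proves convergence. Every follower averages with agents whose entries are smaller than its own, so an error bound proportional to the eigenvector improves at each step. The contributions are as follows.

1. The theorem of [5] is proved from the Rayleigh principle and the triangle inequality. No lemma of [5] or [6], reachability argument, or consensus theorem is invoked.
2. The proof covers vector states, every admissible choice of in-neighbors, and time-varying weights bounded away from zero. It gives geometric convergence to the state of the last leader.
3. Some conventions left implicit in [5] are made explicit: attackers are counted in the candidate graph, weights do not vanish, and an attack does occur. Examples show that the statement fails without them.

Weighted maximum norms are a classical tool for nonnegative matrices [7], [8, Proposition 2]. What is new here, as far as I know, is only the use of the selection vector as the weight.

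Sections II and III fix the notation and the model. Section IV contains the proof, Section V discusses the hypotheses and the earlier arguments, and Section VI concludes.

## II. Preliminaries

The set $\mathbb V$ consists of $N$ agents. At time $k$ they communicate over a directed graph $\mathcal G(k)$, in which agent $i$ has the in-neighbor set $N_i^+(k)$. The symbol $\|\cdot\|$ denotes any norm on $\mathbb R^n$, and $\mathbf 1_{\{i=\ell\}}$ equals $1$ if $i=\ell$ and $0$ otherwise.

**Definition 1** ([2]). A nonempty set of nodes is *$r$-reachable* if one of its members has at least $r$ neighbors outside it. A graph is *$r$-robust* if at least one of any two disjoint nonempty node sets is $r$-reachable.

The Rayleigh principle is used in the following form. If $\lambda$ is the smallest eigenvalue of a real symmetric matrix $M$, then $u^\top Mu\ge\lambda$ for every Euclidean unit vector $u$, with equality exactly when $Mu=\lambda u$.

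## III. Problem Formulation

### A. System Model

An agent that is not attacking updates its state $x_i\in\mathbb R^n$ by

$$
x_i(k+1)=\bigl(1-d_i(k)\bigr)x_i(k)+\epsilon\sum_{j\in N_i^+(k)}a_{ij}(k)\,x_j(k),\tag{1}
$$

where $\epsilon>0$, $a_{ij}(k)>0$, and $d_i(k)=\epsilon\sum_{j\in N_i^+(k)}a_{ij}(k)$. For some constant $\delta\in(0,1)$,

$$
\delta\le d_i(k)<1\qquad\text{whenever }N_i^+(k)\ne\varnothing.\tag{2}
$$

The upper bound is the step-size condition of [5]. The lower bound is automatic if the weights change only when the graph is rebuilt, which happens finitely often.

The links that may be used form an undirected graph $\mathcal G_{pre}(0)$ on $\mathbb V$, called the *pre-discriminative graph*. The neighbors of $i$ in it are the *candidates* of $i$.

### B. Attack Model

The agents split into a nonempty normal set $\bar{\mathcal A}$ and an attack-admissible set $\bar{\mathcal B}$. From time $1$ on, a member of $\bar{\mathcal B}$ may send arbitrary values, different ones to different recipients. A detector flags attackers, and its findings are broadcast. Let $\mathcal B(0,k)$ be the set of agents flagged up to time $k$, with $\mathcal B(0,0)=\varnothing$, and let $\mathcal A(0,k)=\mathbb V\setminus\mathcal B(0,k)$.

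**Assumption 1** ($F$-local attacks). For every $k$, each agent of $\mathcal A(0,k)$ has at most $F$ candidates in $\mathcal B(0,k)$.

**Assumption 2** (Exact detection). No normal agent is flagged. An agent that is never flagged obeys (1) and transmits its true state.

**Remark 1.** Assumption 1 is the form in which the $F$-local condition is used in the proof of [5, Proposition 1]. Assumption 2 is what [5, Eq. (4)] postulates of the two-hop detector. How the detector works plays no further role.

**Definition 2.** *Resilient consensus* is achieved if $\|x_i(k)-x_j(k)\|\to0$ for all $i,j\in\bar{\mathcal A}$.

## IV. Main Results

The argument has two steps: the selection rule can always be carried out, and any selection it allows is contracting.

### A. Feasibility of the Neighbor Selection

**Algorithm 1** (ASNS strategy [5]). At each time $k$ at which a new agent is flagged, put $\mathcal A=\mathcal A(0,k)$ and do the following.

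1. Keep the subgraph of $\mathcal G_{pre}(0)$ induced by $\mathcal A$. Its weights are $w_{ij}=w_{ji}>0$ on edges, and $w_{ij}=0$ elsewhere.
2. Pick any leader $\ell\in\mathcal A$, and call the other members of $\mathcal A$ followers. Let $L_B$ be the Laplacian of this subgraph with $1$ added to its $(\ell,\ell)$ entry.
3. Let $v$ be the positive unit eigenvector for the smallest eigenvalue $\lambda$ of $L_B$, and set
$$\psi_i=\{j\in\mathcal A:\ w_{ij}>0,\ v_j<v_i\}.$$
4. Each $i\in\mathcal A$ chooses $N_i^+(k)\subseteq\psi_i$, and this set must be nonempty if $i$ is a follower.

At all other times the communication graph is kept.

**Remark 2.** The pseudocode of [5] removes the leader from $\psi_i$. This must be read as exempting the leader from choosing, in agreement with the simulations there. Otherwise the follower with the smallest entry of $v$ would have no one to choose.

**Proposition 1.** *Let Assumption 1 hold and let $\mathcal G_{pre}(0)$ be $(F+1)$-robust. Then the vector $v$ in Step 3 exists and is unique, $\psi_i\neq\varnothing$ for every follower $i$, and $\psi_\ell=\varnothing$.*

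*Proof.* Take any unit eigenvector $u$ for $\lambda$ and put $v_i=|u_i|$. The form

$$
u^\top L_Bu=\tfrac12\sum_{i,j\in\mathcal A}w_{ij}(u_i-u_j)^2+u_\ell^2
$$

does not increase when $u$ is replaced by $v$. By the Rayleigh principle, $L_Bv=\lambda v$, that is,

$$
\lambda v_i=\sum_{j\in\mathcal A}w_{ij}(v_i-v_j)+\mathbf 1_{\{i=\ell\}}v_i,\qquad i\in\mathcal A.\tag{3}
$$

Let $Z=\{i\in\mathcal A:v_i=0\}$. For $i\in Z$, (3) gives $\sum_jw_{ij}v_j=0$, so no edge joins $Z$ to $\mathcal A\setminus Z$. Every edge of $\mathcal G_{pre}(0)$ leaving either set therefore ends at a flagged agent. By Assumption 1, neither set is $(F+1)$-reachable. Since $\mathcal A\setminus Z\ne\varnothing$, robustness forces $Z=\varnothing$, and $v$ is positive. In particular, no eigenvector $u$ for $\lambda$ vanishes at $\ell$, so the eigenspace is a line and $v$ is unique.

Summing (3) over $i$ gives $\lambda\sum_iv_i=v_\ell$, whence $\lambda>0$. For a follower $i$, the sum in (3) is then positive, so $\psi_i\ne\varnothing$. An agent minimizing $v_i$ has $\psi_i=\varnothing$, and hence is $\ell$. ∎

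### B. Resilient Consensus Under the ASNS Strategy

**Theorem 1.** *Let the MAS (1)–(2) run the ASNS strategy under Assumptions 1 and 2, with $\mathcal G_{pre}(0)$ undirected and $(F+1)$-robust. If at least one Byzantine attack occurs, then resilient consensus is achieved.*

*More precisely, there is a last reconstruction time $T$. With $\ell$ and $v$ the leader and the eigenvector at that time, there are $C\ge0$ and $\rho\in(0,1)$ such that*

$$
\|x_i(k)-x_\ell(T)\|\le C\rho^{\,k-T}v_i,\qquad i\in\mathcal A(0,T),\ k\ge T.\tag{4}
$$

*Proof.* Some agent is flagged, and each reconstruction enlarges $\mathcal B(0,k)\subseteq\mathbb V$, so $T$ exists. The agents of $\mathcal A(0,T)\supseteq\bar{\mathcal A}$ are never flagged. From time $T$ on, they obey (1) and receive true states from within the sets $\psi_i$ of time $T$.

There are finitely many pairs of agents and $v$ is positive, so some $\theta\in(0,1)$ satisfies

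$$
v_j\le(1-\theta)v_i\qquad\text{whenever }j\in\psi_i.
$$

Put $\rho=1-\delta\theta$ and $e_i(k)=\|x_i(k)-x_\ell(T)\|$, and choose $C$ so that (4) holds at $k=T$. The leader has no in-neighbor, so $e_\ell(k)=0$ for all $k\ge T$. If (4) holds at time $k$, then for each follower $i$, (1) and (2) give

$$
\begin{aligned}
e_i(k+1)&\le\bigl(1-d_i(k)\bigr)e_i(k)+\epsilon\sum_{j\in N_i^+(k)}a_{ij}(k)\,e_j(k)\\
&\le C\rho^{\,k-T}\Bigl[\bigl(1-d_i(k)\bigr)v_i+d_i(k)(1-\theta)v_i\Bigr]\\
&=C\rho^{\,k-T}\bigl(1-\theta d_i(k)\bigr)v_i\ \le\ C\rho^{\,k+1-T}v_i .
\end{aligned}
$$

Thus (4) follows by induction, and every normal agent converges to $x_\ell(T)$. ∎

**Remark 3.** The proof uses nothing about the states at time $T$ or about $\mathcal G(0)$. It remains valid if each follower picks a new nonempty subset of $\psi_i$ at every step, provided (2) holds. It also covers the minimum-communication choice $|N_i^+(k)|=1$.

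## V. Examples and Discussions

### A. Role of the Hypotheses

*Counting attackers among candidates.* It is not enough to bound the attackers among the current in-neighbors. Let $F=1$, and let $\mathcal G_{pre}(0)$ be the complete graph on $\{1,2,3,4\}$ without the edge $\{1,2\}$. This graph is $2$-robust: every singleton is $2$-reachable, and so is the part containing $3$ in any split into two pairs.

Let $\mathcal G(0)$ have the edges $3\to1$, $3\to4$ and $4\to2$, so that no agent has more than one in-neighbor. Start from $x_1=x_3=0$ and $x_2=x_4=1$, and let agents $3$ and $4$ attack and be flagged at time $1$. Agents $1$ and $2$ have no candidates left and stay at $0$ and $1$.

*Nonvanishing weights.* If a follower listens only to the leader, its error at time $k$ is $e_i(T)\prod_{t=T}^{k-1}(1-d_i(t))$. When $e_i(T)>0$ and $\sum_td_i(t)<\infty$, this does not tend to zero. The lower bound in (2) therefore cannot simply be dropped.

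*Absence of attacks.* If no attack occurs, Algorithm 1 is never triggered and the agents run (1) on $\mathcal G(0)$. The hypotheses do not constrain this graph, and consensus fails if, for instance, it has no edges.

Suppose that $\mathcal G(0)$ has a directed spanning tree with root $r$, as in the simulations of [5]. Suppose also that all coefficients in (1) are at least some $\alpha>0$, as holds for constant weights. Consensus is then classical [9], for the following reason. Each $x_i(k+N)$ is a convex combination of the states at time $k$. Following a path from $r$ to $i$ and then waiting at $i$ shows that $x_r(k)$ has coefficient at least $\alpha^N$ in it. The spread of each coordinate never increases, and it is therefore multiplied by at most $1-\alpha^N$ every $N$ steps.

### B. Comparison With Existing Proofs

The proof in [5] passes from robustness to $1$-robustness and connectivity, and imports the positivity of $v$ from [6, Lemma 1]. It then shows that the sets $\psi_i$ are nonempty, appeals to a spanning tree, and examines three cases in each coordinate. Its conclusion is that the convex hull of the states cannot stay unchanged forever. A further uniform estimate is needed to deduce that the hull shrinks to a point.

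Another route can be assembled from the literature. It combines connectivity after the removal of an $F$-local set [10, proof of Theorem III.7], positivity of $v$, and reachability from the leader [6, Theorem 1] with a consensus theorem for rooted graphs [9]. For fixed weights, the last two steps can be replaced by the triangular form in [6, proof of Theorem 2].

Proposition 1 condenses known ideas. Passing to absolute values is the textbook proof of the symmetric Perron–Frobenius theorem. The cut argument is the one behind the connectivity statements in [5] and [10], applied here directly to the zero set of $v$. Reading a smaller neighbor off one row of (3) comes from [6] and [5, Proposition 2].

The main saving comes after that point. The proof of Theorem 1 needs no path, ordering of the agents, closed-loop spectrum, or distinction between coordinates, and it treats fixed and varying weights alike.

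## VI. Conclusion

The resilient consensus theorem for the ASNS strategy was proved from one eigenvector equation and one contraction inequality. With an undirected $(F+1)$-robust candidate graph, $F$-local attacks in that graph, exact detection and nonvanishing weights, the normal agents converge geometrically to the last leader once an attack has triggered the strategy. The rate in (4) is not claimed to be sharp, and imperfect detection is not addressed.
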